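\documentclass[letterpaper,11pt]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{\bf On the polarisation of the root in random K-SAT on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider K-SAT with random signs on a $d$-ary tree with a fixed surface, conditioned on being satisfiable. Krishnamurthy and Sumedha found the branching number $d_c$ from which the root of a deep tree can be frozen. They asked whether the fraction $\beta$ of solutions in which the root takes a given value also has a transition. We prove that for large $K$ it has one exactly at $d_c$, and that for every $K\ge3$ there is a further transition at an explicit $d_s>d_c$. Between $d_c$ and $d_s$, but not beyond, $\beta$ tends to $0$ or $1$ in a positive fraction of the realizations whose root is not frozen. We then determine how far $d_c$ remains a lower bound for other boundary conditions that do not depend on the signs. For arbitrary fields on the surface variables, the exact threshold for polarising the root is a number $d_*<d_c$, and $d_*/d_c\to1/2$ as $K\to\infty$. For bounded fields and large $K$ the threshold has order $K^22^K$. No boundary condition, even a correlated one, polarises the root when $d<2^{K-1}$.
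\end{abstract}

\maketitle

\section{Introduction}

In the K-satisfiability problem (K-SAT), Boolean variables have to satisfy a list of clauses, each of which forbids one pattern of $K$ variables. A large sparse random formula looks locally like a tree. Many of its phase transitions are therefore studied by asking when the surface of a deep tree influences the root.

The answer depends on how the surface is chosen. Montanari and Shah \cite{ms} allow it to be chosen after the signs of the literals are known. On Poisson trees at positive temperature, they prove that its influence decays up to mean degree $(2+o(1))\ln K$. If the surface is taken from a random solution, one obtains the reconstruction problem. Wang, Yin, Yu and Zhang \cite{wyyz} have recently located that threshold, for large $K$, at mean degree $2^K(\ln K+\ln\ln K+\gamma_*+o(1))$, where $\gamma_*\approx0.871$ is the constant of Budzynski and Semerjian \cite{bs}.

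A third possibility is to choose the surface independently of the signs. For the Ising spin glass this model is well understood, and its threshold equals the reconstruction threshold \cite{ccst,pp}. For K-SAT it was studied by Krishnamurthy and Sumedha \cite{ks}; see also \cite{sks,ks2}. They fix the surface variables and keep the satisfiable realizations. They find an exact recursion for the probability that the root is frozen, meaning that it has the same value in all solutions. This recursion has a non-zero fixed point from a branching number $d_c$ onwards. They interpret $d_c$ as a lower bound on the point where the boundary can cause a transition in the interior, and observe that $d_c/K$ is close to the density at which survey propagation becomes non-trivial \cite{mmz}.

At the end of \cite{ks} they ask about a finer quantity, the fraction $\beta$ of solutions in which the root is $0$. Does it change from being essentially $1/2$ to having a non-trivial distribution? The closest rigorous result we know is that of Coja-Oghlan, M\"uller and Ravelomanana \cite{cmr}. For large $K$, on Poisson trees at positive temperature, they show that the recursion for $\beta$ converges when started close to $1/2$. A fixed surface starts it at $0$ or $1$.

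In this paper we show that $\beta$ has two transitions, and we find how much of the picture in \cite{ks} survives a change of boundary condition. We call the root \emph{polarised} if, with non-vanishing probability, $\beta$ approaches $0$ or $1$ as the depth grows.
\begin{itemize}
\item For a fixed surface, every $K\ge3$ and every $d\ge d_c$, we compute the probability of polarisation. It exceeds the probability of freezing exactly when $d<d_s$, for an explicit $d_s>d_c$ (Theorem \ref{th:fixed}). For large $K$ and every $d<d_c$, the root forgets the surface and $\beta$ is close to $1/2$ (Theorem \ref{th:forget}).
\item For every $K\ge3$, fields on the surface variables can polarise the root if and only if $d\ge d_*$, for an explicit $d_*<d_c$ (Theorem \ref{th:fields}). Even correlated boundary conditions need $d\ge2^{K-1}$ (Theorem \ref{th:general}).
\item For large $K$, bounded surface fields polarise the root only once $d$ has order $K^22^K$, and at that order they can do so (Theorems \ref{th:forget} and \ref{th:strong}).
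\end{itemize}
Variables that are polarised without being frozen are known as quasi-hard in the heuristic study of reconstruction \cite{bs}. Our criterion for $d_s$ resembles the ``bug proliferation'' count used to test the stability of the one-step replica symmetry breaking (1RSB) solution \cite{mpr,mmz}. Numerically, $d_s/K$ is close to that stability threshold. Our theorems concern trees only.

Section \ref{sec:model} defines the model and Section \ref{sec:rec} gives the recursions. Section \ref{sec:fp} analyses their fixed points. Section \ref{sec:fixed} treats the fixed surface above $d_c$, Section \ref{sec:other} other boundary conditions, and Section \ref{sec:large} large $K$. Section \ref{sec:summary} summarises the results and lists what remains open.

\section{The Model}
\label{sec:model}

Let $K\ge3$ and $d\ge2$ be integers, and put $r=K-1$. Surface variables have depth $0$. A variable of depth $m\ge1$ has $d$ clauses below it. Each contains that variable and $r$ variables of depth $m-1$, called the children of the clause. The root has depth $n$. Each occurrence of a variable is negated independently with probability $1/2$, and a choice of these signs is a realization.

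A \emph{boundary condition} is a weight $w(L)\ge0$ on assignments $L$ of the surface, not identically zero. It may depend on $n$ but not on the signs. Let $F$ and $G$ be the total weights of the satisfying assignments in which the root is $0$ and $1$, respectively. Put
\[
Z=F+G,\qquad \beta=F/Z,\qquad h=\ln(F/G)\in[-\infty,\infty].
\]
We call $h$ the field of the root. The symbols $\PP$ and $\EE$ refer to random signs \emph{conditioned on $Z>0$}. If $w$ is positive everywhere then $Z>0$ always, since each clause can be satisfied by one of its children.

If $w(L)=\prod_xw_x(L_x)$, we speak of \emph{surface fields} $\ln(w_x(0)/w_x(1))\in[-\infty,\infty]$. The \emph{fixed surface} of \cite{ks} is the case in which all of them are infinite. The \emph{free surface} is the case in which all of them vanish.

For a sequence of boundary conditions, one for each $n$, define
\[
\overline\Lambda=\lim_{T\to\infty}\limsup_{n\to\infty}\PP(|h|>T),\qquad
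\underline\Lambda=\lim_{T\to\infty}\liminf_{n\to\infty}\PP(|h|>T).
\]
When these agree we write $\Lambda$ and call it the polarisation. In that case every subsequential limit of the law of $\beta$ gives mass $\Lambda$ to $\{0,1\}$.

\section{Recursion Relations for the Field}
\label{sec:rec}

For surface fields, every variable has a field of its own, computed in the subtree below it. Let $p(y)=1/(1+e^{-y})$. For the $i$th child of a clause, let $y_i$ be its field, with the sign chosen so that $p(y_i)$ is the probability that its literal is false. Put
\[
\Pi=\prod_{i=1}^rp(y_i),\qquad u=-\ln(1-\Pi),\qquad Y=\min_iy_i .
\]
Relative to the weights of the subtrees, the clause contributes a factor $1$ to one of $F,G$ and a factor $1-\Pi$ to the other. Hence
\begin{equation}
h=\sum_{a=1}^ds_au_a, \label{eq:rec}
\end{equation}
where $s_a=\pm1$ records the sign of the root in clause $a$.

The law $\PP$ can be sampled as follows. Draw the subtrees independently, each conditioned on having positive weight. Draw the signs in the top $d$ clauses. Then \emph{discard} the outcome if (\ref{eq:rec}) contains both $+\infty$ and $-\infty$. Before discarding, all the $y_i$ and $s_a$ are independent and symmetric.

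Since $1-p(Y)\le1-\Pi\le\sum_i(1-p(y_i))\le re^{-Y}$, we have
\begin{equation}
Y_+-\ln r\le u\le Y_++\ln2, \label{eq:min}
\end{equation}
where $Y_+=\max(Y,0)$. In particular, for $T\ge0$,
\begin{equation}
\text{if every clause has }Y\le T,\text{ then }|h|\le T^+:=d(T+\ln2). \label{eq:tail}
\end{equation}
We put $T_0=0$ and $T_{j+1}=T_j^+$. From $\partial u/\partial y_i=\Pi(1-p(y_i))/(1-\Pi)$ we also get
\begin{equation}
0\le\frac{\partial u}{\partial y_i}\le\Pi,\qquad \sum_i\frac{\partial u}{\partial y_i}\ge\Pi. \label{eq:der}
\end{equation}

For the fixed surface, let $2Q_n$ be the probability that the root is frozen. Then $Q_0=1/2$, and a child of depth $n$ has $y=+\infty$ with probability $Q_n$. Before discarding, its parent's field is finite with probability $(1-Q_n^r)^d$. It equals $+\infty$ with probability $(1-Q_n^r/2)^d-(1-Q_n^r)^d$. The ratio of these gives the recursion of \cite{ks} in the form
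\begin{equation}
1+v(Q_{n+1})=\bigl(1+z(Q_n)\bigr)^d,\qquad v(q)=\frac q{1-2q},\quad z(q)=\frac{q^r}{2(1-q^r)}. \label{eq:Q}
\end{equation}

\section{Fixed point analysis}
\label{sec:fp}

In this section $d$ is real. The function $D(q)=\ln(1+v(q))/\ln(1+z(q))$ exceeds $1$ on $(0,1/2)$ and diverges at both ends. Its minimum is $d_c$. The map $Q_n\mapsto Q_{n+1}$ is increasing and $Q_1<Q_0$. Thus $Q_n$ decreases to $0$ if $d<d_c$. If $d\ge d_c$, it decreases to
\[
Q^*=Q^*(d)=\max\{q:D(q)\le d\},
\]
which is increasing and right-continuous in $d$. For $d\ge d_c$ define
\[
m_d(q)=\frac{dr\,q^{r-1}(1-2q)}{2(1-q^r)},\qquad \mu=m_d(Q^*),\qquad H(q)=\frac{1-2q}{(1-q^r)^d}.
\]
Let $P^*$ be the largest solution of $H(q)=H(Q^*)$ in $[Q^*,1/2]$.

\begin{lemma}
\label{le:fp}
There is a finite $d_s>d_c$ such that $\mu>1$ for $d_c\le d<d_s$, $\mu=1$ at $d_s$, and $\mu<1$ for $d>d_s$. We have $P^*>Q^*$ if and only if $d<d_s$. Moreover, $H>H(Q^*)$ on $(Q^*,P^*)$ and $H<H(Q^*)$ on $(P^*,1/2]$.
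\end{lemma}

\begin{proof}
At the fixed point,
\[
\mu=\frac{drz}{v}=r\Big/\int_0^1(1+tz)^{d-1}\,dt .
\]
Hence $\mu$ is right-continuous and strictly decreasing in $d$, and it tends to $0$. Differentiation shows that $D'(Q^*)$ has the sign of
\begin{equation}
\frac{1-Q^{*r}/2}{1-Q^*}-\mu. \label{eq:sign}
\end{equation}
The fraction lies between $1$ and $2$. At $d_c$ the expression vanishes, so $\mu>1$ there. Therefore $d_s=\sup\{d:\mu>1\}$ is finite and exceeds $d_c$, and $\mu\le1$ at $d_s$. By (\ref{eq:sign}), $D'(Q^*)>0$ at $d_s$. So $Q^*$ is continuous at that point, and $\mu=1$ there.

Next, $(\ln H)'=2(m_d-1)/(1-2q)$. This has the sign of $-2+drq^{r-1}-2(dr-1)q^r$, a polynomial which first increases and then decreases on $q>0$. It is positive at $Q^*(d_c)\le Q^*(d)$, because $m_d\ge m_{d_c}$. Thus on $[Q^*,1/2]$ the function $H$ is strictly decreasing if $\mu\le1$. If $\mu>1$, it first increases and then decreases to $H(1/2)=0$.
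\end{proof}

We shall also need the map and the threshold
\[
\Gamma(x)=1-\bigl(1-(x/2)^r\bigr)^d,\qquad d_*=\min_{0<x<1}\frac{\ln(1-x)}{\ln(1-(x/2)^r)}.
\]
The iterates $\Gamma^j(1)$ decrease to a limit $x_\infty$, which is positive exactly when $d\ge d_*$.

\begin{lemma}
\label{le:asym}
For every $K\ge3$ we have $d_*<d_c$. As $K\to\infty$,
\begin{align*}
d_*&=2^{K-1}\bigl(\ln K+\ln\ln K+1+o(1)\bigr),\\
d_c&=2^{K}\bigl(\ln K+\ln\ln K+1-\ln2+o(1)\bigr),\\
d_s&=2^{K}\bigl(\ln K+\ln\ln K+\tfrac12+o(1)\bigr).
\end{align*}
\end{lemma}

\begin{proof}
At $d=d_c$, (\ref{eq:Q}) gives
\[
1-2Q^*=\frac{(1-Q^{*r})^d}{2(1-Q^{*r}/2)^d-(1-Q^{*r})^d}>(1-Q^{*r})^d,
\]
since the denominator is less than $1$ by convexity. Taking $x=2Q^*$ shows that $d_*<d_c$.

At a fixed point $z\le2^{-r}$ and $1/Q^*=2+1/v$. Up to factors $1+O(2^{-r})$, we therefore have
\[
\mu=\frac{r\ln(1+v)}v,\qquad d=2^K\Bigl(1+\frac1{2v}\Bigr)^r\ln(1+v).
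\]
For $1\le\mu\le2$ it follows that $v\sim(r\ln r)/\mu$ and
\[
d=2^K\bigl(\ln K+\ln\ln K-\ln\mu+\mu/2+o(1)\bigr).
\]
At $d_s$ we have $\mu=1$. At $d_c$ we have $\mu\to2$, by (\ref{eq:sign}) and $Q^*\to1/2$. Finally, $d_*=2^r(1+O(2^{-r}))\min_xx^{-r}\ln\frac1{1-x}$. The minimiser satisfies $r(1-x)\ln\frac1{1-x}=x$, so $1-x\sim1/(r\ln r)$.
\end{proof}

Table \ref{tab} gives numerical values, which are not used in the proofs.

\begin{table}[h]
\caption{The three thresholds, and the 1RSB stability threshold $\alpha_s$ of random K-SAT from \cite{mmz}.}
\label{tab}
\centering
\begin{tabular}{|l|l|l|l|l|l|}\hline
$K$&$d_*$&$d_c$&$d_s$&$d_s/K$&$\alpha_s$\\\hline
3&9.15&11.43&12.85&4.28&4.15\\\hline
4&23.73&32.65&36.65&9.16&9.08\\\hline
5&54.96&79.85&88.93&17.8&17.8\\\hline
6&121.0&182.0&201.1&33.5&33.6\\\hline
7&259.2&399.4&438.2&62.6&62.5\\\hline
\end{tabular}
\end{table}

\section{The fixed surface above $d_c$}
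\label{sec:fixed}

\begin{theorem}
\label{th:fixed}
Let $K\ge3$ and $d\ge d_c$. For the fixed surface, $\Lambda=2P^*$. Thus the polarisation is strictly larger than the limiting probability $2Q^*$ of freezing if $d<d_s$, and equal to it if $d\ge d_s$.
\end{theorem}

For example, $K=3$ and $d=12$ give $2Q^*\approx0.79$ and $2P^*\approx0.87$.

For $n\ge1$, let $\nu_n$ be the law of $h$ at depth $n$ given that $h$ is finite. It is symmetric. The law $\nu_{n+1}$ is that of (\ref{eq:rec}) with independent clauses, each conditioned on $Y<\infty$. Put $x_n(T)=\nu_n(|y|>T)$ and
\[
g_n(x)=1-\left(\frac{1-\bigl(Q_n+(1-2Q_n)x/2\bigr)^r}{1-Q_n^r}\right)^d .
\]
Then $g_n(x_n(T))$ is the probability that one of these clauses has $Y>T$. The $g_n$ converge uniformly on $[0,1]$ to the increasing function $g$ obtained by writing $Q^*$ for $Q_n$.

For $q=Q^*+(1-2Q^*)x/2$ we have $(1-x)/(1-g(x))=H(q)/H(Q^*)$. By Lemma \ref{le:fp},
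\begin{equation}
g(x)>x\text{ on }(0,x^*),\qquad g(x)<x\text{ on }(x^*,1],\qquad\text{where } x^*=\frac{2P^*-2Q^*}{1-2Q^*}. \label{eq:g}
\end{equation}
Since $\PP(|h|>T)=2Q_n+(1-2Q_n)x_n(T)$, we must show that the mass of $\nu_n$ which escapes to infinity is $x^*$.

\subsection{Upper bound}

By (\ref{eq:tail}), $x_{n+1}(T^+)\le g_n(x_n(T))$. Hence $\bar x=\lim_T\limsup_nx_n(T)$ satisfies $\bar x\le g(\bar x)$, and (\ref{eq:g}) gives $\bar x\le x^*$. This proves the theorem when $d\ge d_s$, since then $x^*=0$.

\subsection{Lower bound}

Now let $\mu>1$. We have to show that large finite fields arise, and that they do not cancel in (\ref{eq:rec}).

Write each finite $y_i$ as $|y_i|$ times an independent fair sign, using an extra coin if $y_i=0$. Call a clause \emph{open} if $r-1$ children have $y_i=+\infty$ and the remaining child has a finite field $y$ with positive sign. Given $Y<\infty$, this has probability $\mu_n/d$, where $\mu_n=m_d(Q_n)\to\mu$. In an open clause $u=\ln(1+e^{|y|})$, so
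\begin{equation}
|y|<u\le|y|+\ln2,\qquad\text{and }s|y|\text{ has law }\nu_n. \label{eq:open}
\end{equation}

\medskip\noindent\emph{Step 1: there is $\delta>0$ such that $\liminf_nx_n(L)\ge\delta$ for every $L$.}

Fix $T>0$ and let $\Psi(X)=\EE[1-e^{-X^2/T^2}]$. The Cauchy--Schwarz inequality for power series gives
\[
\sinh^2(xy)\le(e^{|xy|}-1)^2\le(e^{x^2}-1)(e^{y^2}-1).
\]
The average of $e^{-(x\pm y)^2}$ over the sign is $e^{-x^2-y^2}(1+2\sinh^2(xy))$. So for independent symmetric $X,X'$ we have $\Psi(X+X')\ge\Psi(X)+\Psi(X')-3\Psi(X)\Psi(X')$. Equivalently,
\begin{equation}
1-3\Psi(X+X')\le(1-3\Psi(X))(1-3\Psi(X')). \label{eq:psi}
\end{equation}

Let $\psi_n$ be the value of $\Psi$ for the law $\nu_n$. Let $a=\Psi(su)$ for one term in the sum defining $\nu_{n+1}$. By (\ref{eq:open}), $a>\mu_n\psi_n/d$. If $a\le1/3$, then (\ref{eq:psi}) gives $1-3\psi_{n+1}\le e^{-3da}$. If $a>1/3$, then $\psi_{n+1}\ge a/2>1/6$, because with probability at least $1/2$ the other terms do not reduce the absolute value of the first. Hence $\psi_{n+1}>0$ and
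\[
\psi_{n+1}\ge\min\Bigl\{\tfrac16,\ \tfrac13\bigl(1-e^{-3\mu_n\psi_n}\bigr)\Bigr\}.
\]
As $\mu>1$, there are $\theta>1$ and $\delta>0$, independent of $T$, such that $\psi_{n+1}\ge\min(\theta\psi_n,\delta)$ for large $n$. Thus $\psi_n\ge\delta$ eventually. Now use $\psi_n\le x_n(L)+L^2/T^2$ and let $T\to\infty$.

\medskip
For a measure $\rho$ on the line, let $\|\rho\|$ be the supremum of its mass over intervals of length $1$. Call $x$ \emph{attainable} if there are symmetric measures $\rho_n\le\nu_n$ whose masses tend to $x$ and for which $\|\rho_n\|\to0$. If $x$ is attainable, then $\liminf_nx_n(T)\ge x$ for every $T$.

\medskip\noindent\emph{Step 2: some $x>0$ is attainable.}

By (\ref{eq:open}), a sample from $\nu_{n+1}$ can be written as $X_1+\dots+X_B+R$, up to an error of at most $d\ln2$. Here $B$ is the number of open clauses, $R$ is the contribution of the other clauses, and the $X_i$ are independent samples from $\nu_n$, independent of $(B,R)$. Iterating this representation, a sample $h$ from $\nu_{n+j}$ can be constructed so that
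\[
\Bigl|h-R'-\sum_{i=1}^NX_i\Bigr|\le2d^j .
\]
Again the $X_i$ are independent samples from $\nu_n$, independent of $(N,R')$.

For fixed $j$ and $n\to\infty$, the variable $N$ converges in law to the size of generation $j$ of a Galton--Watson process with offspring law $\mathrm{Bin}(d,\mu/d)$. This process is supercritical, so its size tends to infinity with some probability $\xi>0$. Given $k$, we can therefore fix $j$ so that $N\ge k$ has probability at least $\xi/2$ for all large $n$.

Let $I$ be a unit interval and put $L=1+4d^j$. The probability that $N\ge k$ and $h\in I$ is at most the supremum, over intervals $J$ of length $L$, of the probability that $X_1+\dots+X_k\in J$. Condition on the $|X_i|$, and suppose that $\ell$ of them exceed $L$. Erd\H{o}s's form of the Littlewood--Offord lemma \cite{erdos} says that a sum of $\ell$ numbers larger than $L$, with independent fair signs, lies in a given interval of length $L$ with probability at most
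\[
2^{-\ell}\binom\ell{\lfloor\ell/2\rfloor}\le(\ell+1)^{-1/2}.
\]
By Step 1, for large $n$ the variable $\ell$ dominates $\mathrm{Bin}(k,\delta/2)$. Therefore $\EE(\ell+1)^{-1/2}\le(2/(k\delta))^{1/2}$.

Thus for every $k$ and all large $n$, the measure $\nu_n$ dominates a measure $\rho$ of mass $\xi/2$ with $\|\rho\|\le(2/(k\delta))^{1/2}$. Average $\rho$ with its reflection, and let $k$ grow slowly with $n$. This shows that $\xi/2$ is attainable.

\medskip\noindent\emph{Step 3: if $x$ is attainable, so is $g(x)$.}

Mark a child with finite field $y$ with probability $(d\rho_n/d\nu_n)(y)$. Mark a clause if each of its children either has $y_i=+\infty$, or is marked and has $y_i>0$. Let $\rho_{n+1}'\le\nu_{n+1}$ be the law of $h$ restricted to the event that some clause is marked. It is symmetric. Its mass tends to $g(x)$, because $\rho_n((0,\infty))\to x/2$.

In a marked clause, $Y$ is the field of a marked child, and $|u-Y|\le\ln r$ by (\ref{eq:min}). So the probability that clause $a$ is marked and $s_au_a$ lies in a given unit interval is at most $C_K\|\rho_n\|$, where $C_K$ depends only on $K$. Conditioning on the other clauses and summing over $a$ gives $\|\rho'_{n+1}\|\le dC_K\|\rho_n\|\to0$.

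\medskip
By (\ref{eq:g}), the iterates of $g$ starting from $\xi/2$ converge to $x^*$. Hence $\liminf_nx_n(T)\ge x^*$ for every $T$. This completes the proof of Theorem \ref{th:fixed}. \qed

\section{Other boundary conditions}
\label{sec:other}

\subsection{Surface fields}

With a fixed surface, a realization that forces a variable both ways is discarded. With large finite fields it is kept, and the stronger side polarises the variable. This lowers the threshold from $d_c$ to $d_*$, and no choice of fields lowers it further.

\begin{theorem}
\label{th:fields}
Let $K\ge3$. Every sequence of surface fields, finite or infinite, has $\overline\Lambda\le x_\infty$. Some sequence of finite surface fields has $\Lambda=x_\infty$. Thus surface fields can polarise the root if and only if $d\ge d_*$.
\end{theorem}

\begin{proof}
Suppose that every child has $|y|>T$ with probability at most $x$. Before discarding, the event in (\ref{eq:tail}) has probability at least $1-\Gamma(x)$. It is never discarded, so $\PP(|h|>T^+)\le\Gamma(x)$. By induction, $\PP(|h|>T_j)\le\Gamma^j(1)$ whenever $n\ge j$. This proves the upper bound.

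For the example, take surface fields $M\omega_x$, with the $\omega_x$ independent and uniform on $[-1,1]$. Nothing is discarded. Fix $n$ and let $M\to\infty$. By (\ref{eq:min}), $h/M$ converges to the solution $\hat h$ of
\[
\hat h=\sum_as_a\bigl(\min_i\hat y_{ai}\bigr)_+
\]
with surface values $\omega_x$. This is the regular-tree form of the zero-temperature replica symmetric recursion of Monasson and Zecchina \cite{mz}.

By induction, the law of $\hat h$ has no atom except at $0$. Also, almost surely, $\hat h\ne0$ exactly when some clause has all its $\hat y_{ai}$ positive. So $\hat h\neq0$ with probability $\Gamma^n(1)$. Choose $M$ so large that $|h|>n$ with probability at least $\Gamma^n(1)-1/n$. By averaging, the same holds for some deterministic choice of the $\omega_x$.
\end{proof}

\subsection{Arbitrary weights}

For a general weight the subtrees are dependent, and the recursion of Section \ref{sec:rec} does not apply. The following bound is within a factor $(1+o(1))\ln K$ of the example above.

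\begin{theorem}
\label{th:general}
For every boundary condition and all $n\ge j$, we have $\PP(|h|>T_j)\le(d2^{-r})^j$. In particular, $\Lambda=0$ whenever $d<2^{K-1}$.
\end{theorem}

\begin{proof}
Let $f_j$ be the supremum of $\PP(|h|>T_j)$ over all $n\ge j$ and all boundary conditions. We show that $f_{j+1}\le d2^{-r}f_j$. Let $n\ge j+1$ and $T=T_j$, and write $\Pr$ for the unconditioned law of the signs.

Remove the root. For $0\le a\le d$, let $Z_a$ be the weight of the assignments that satisfy all the subtrees, and in which each of the first $a$ top clauses is satisfied by a child. Then $Z_d\le F,G\le Z_0$. Let $B_a$ be the event $Z_a<\frac12e^{-T}Z_{a-1}$.

Consider the probability distribution on assignments whose normalisation is $Z_{a-1}$. It does not depend on the signs in clause $a$. On $B_a$, it gives probability more than $1-e^{-T}/2$ to the pattern of the children that falsifies their literals in that clause. At most one of the $2^r$ patterns can be this likely. If one is, the log-odds $h'$ of the first child satisfies $|h'|>T$. Hence
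\[
\Pr(B_a)\le2^{-r}\Pr(Z_{a-1}>0,\ |h'|>T).
\]

Condition on all signs outside the subtree of this child, and sum over all variables outside it. This produces a weight on the surface of the subtree which does not depend on the signs inside it. If that weight vanishes identically, then $Z_{a-1}=0$. Otherwise it is a boundary condition with total weight $Z_{a-1}$ and root field $h'$. Therefore
\[
\Pr(B_a)\le2^{-r}f_j\Pr(Z_{a-1}>0)\le2^{-r}f_j\Pr(Z_0>0).
\]
If $Z_0>0$ and no $B_a$ occurs, then $Z>0$ and $|h|\le T^+$. Since $Z>0$ implies $Z_0>0$, we obtain $\PP(|h|\le T^+)\ge1-d2^{-r}f_j$.
\end{proof}

\section{Large $K$}
\label{sec:large}

Theorems \ref{th:fixed} and \ref{th:fields} show that finite fields can polarise the root. So the vanishing of $Q_n$ below $d_c$ does not by itself determine $\beta$. We now show that, for large $K$, each level divides large finite fields by a factor of order
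\[
\kappa=K\sqrt{2^K/d}.
\]
The scale $d\approx K^22^K$ at which $\kappa\approx1$ appears heuristically in \cite{mz}.

\subsection{Loss of memory}

Let $h^0$ and $\beta^0$ be computed from the same signs as $h$ and $\beta$, but with a free surface.

\begin{theorem}
\label{th:forget}
There are absolute constants $K_0$ and $0<c\le1$ with the following property. Let $K\ge K_0$, and assume one of the following:
\begin{enumerate}
\item[(a)] the surface is fixed and $d<d_c$;
\item[(b)] the surface fields are arbitrary and $d<d_*$;
\item[(c)] $d\le c^2K^22^K$, and the surface fields have absolute value at most $A(c\kappa)^n$, with $A$ independent of $n$.
\end{enumerate}
Then $\EE(\beta-\beta^0)^2\to0$ exponentially fast in $n$, and $\limsup_n\EE(\beta-\frac12)^2\le11\,d\,4^{-K}$.
\end{theorem}

\begin{proof}
Throughout, $C$ denotes an absolute constant. Declare all surface variables \emph{bad} in cases (a) and (b), and none in case (c). A clause is bad if all its children are bad and have $y_i>0$. A variable of positive depth is bad if one of its clauses is bad. Variables and clauses that are not bad are \emph{good}.

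Let $\varepsilon_m$ be the largest probability that a variable of depth $m$ is bad, under the law of its own subtree. By (\ref{eq:tail}), good variables have finite fields, so good outcomes are never discarded. In cases (a) and (b), a good variable of depth $m$ has $|h|\le T_m$. In case (a), bad means frozen and $\varepsilon_m=2Q_m$. In case (b), $\varepsilon_m\le\Gamma^m(1)$. In case (c), $\varepsilon_m=0$. So $\varepsilon_m\to0$ in every case, uniformly in the boundary condition.

Given that a variable is good, the terms of (\ref{eq:rec}) are independent, with each clause conditioned to be good. Let $\sigma_m^2$ be the largest value of $\EE[h^2\mid\text{good}]$ at depth $m\geq1$, and put $S_m=\max(\sigma_m,2\pi)$.

\medskip\noindent\emph{Step 1: a good field is often small.} We claim that at depth $m\ge1$,
\begin{equation}
\PP(|h|\le t\mid\text{good})\ge\tfrac19\min(1,t/S_m)\qquad\text{for }t\ge2\pi. \label{eq:ball}
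\end{equation}
We have $u\le2\Pi$ when $\Pi\le1/2$, so $1-\cos\theta u\le4\Pi$ for $|\theta|\le1$. Also $\EE\Pi=2^{-r}$, and a clause is good with probability at least $1/2$. For $r\geq 4$, the conditional mean of $1-\cos\theta u$ is therefore at most $1/2$. Using $1-a\ge e^{-2a}$ on $[0,1/2]$ and $1-\cos\theta u\le\theta^2u^2/2$, we get
\[
\EE[\cos\theta h\mid\text{good}]\ge e^{-\theta^2S_m^2}\qquad\text{for }|\theta|\le1.
\]
Now consider
\begin{align*}W(x)&=\frac12\int_0^\pi\sin\theta\cos\theta x\,d\theta+\frac18\int_0^{2\pi}(2\pi-\theta)\cos\theta x\,d\theta\\
&=\cos^2\frac{\pi x}2\left[\frac1{1-x^2}+\frac{\sin^2(\pi x/2)}{x^2}\right].
\end{align*}
It satisfies $W\le W(0)<7/2$, and $W(x)\le0$ for $|x|>1$. With $\tau=\min(1,t/S_m)$, this gives
\[
\tfrac72\,\PP(|h|\le t\mid\text{good})\ge\EE[W(h/t)\mid\text{good}]\ge\frac58\int_0^\tau e^{-\theta^2/\tau^2}d\theta\ge\frac{5\tau}{12},
\]
which proves (\ref{eq:ball}).

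\medskip\noindent\emph{Step 2: the variance contracts.} Suppose that $m\ge1$ and $\varepsilon_m\le1/2$, and write $S=S_m$. By (\ref{eq:ball}) and symmetry, each child of depth $m$ satisfies
\begin{equation}
\PP(y>t)\le\tfrac12e^{-\min(1,t/S)/18}\quad(t\ge2\pi),\qquad
\EE\,p(y)^2\le\tfrac12(1-c_1/S). \label{eq:child}
\end{equation}
Here $0<c_1\le1$ is an absolute constant. The second bound follows from $\EE p^2=\frac12-\EE p(1-p)$ and (\ref{eq:ball}) at $t=2\pi$.

If $Y\le2\pi$, then $u\le\Pi/(1-\Pi)\le C\Pi$. Hence
\[
\EE[u^2;Y\le2\pi]\le C2^{-r}e^{-c_1r/S}.
\]
If $Y>2\pi$, then $u\le2Y$. For $2\pi\le t\le S$, the event $Y>t$ has probability at most $2^{-r}e^{-rt/(18S)}$. For $t>S$ we use the fact that a good clause with $Y>t$ has a good child, so that
\[
\PP(Y>t,\ \text{clause good})\le2^{1-r}e^{-(r-1)/18}\sum_i\PP(y_i>t,\ \text{child $i$ good}).
\]
Integrating these tails gives
\[
\EE[Y^2;Y>2\pi,\ \text{good}]\le2^{-r}\Bigl(4\pi^2e^{-\pi r/(9S)}+2(18S/r)^2+rS^2e^{-(r-1)/18}\Bigr).
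\]
Now $e^{-x}\le2/x^2$, and $r^3e^{-(r-1)/18}$ is bounded. So $\EE[u^2\mid\text{good}]\le C2^{-r}S^2/r^2$. Adding the variances of the $d$ terms yields
\[
\sigma_{m+1}\le C_1S_m/\kappa
\]
for an absolute constant $C_1\ge1$.

Put $c=1/(2C_1)$. Then $c\kappa\ge1$, by assumption in case (c), and by Lemma \ref{le:asym} for large $K$ in the other cases. Thus
\[
S_{m+1}\le\max\bigl(2\pi,\ S_m/(2c\kappa)\bigr).
\]
It follows that $S_m=2\pi$ and $\varepsilon_m\le1/2$ from some depth $m_1$ onwards. In cases (a) and (b), $m_1$ can be taken independent of $n$. In case (c), $\sigma_1\le d(A(c\kappa)^n+\ln2)$, so we can take $m_1=n\ln(c\kappa)/\ln(2c\kappa)+O(1)$. In every case $n-m_1$ grows linearly in $n$.

\medskip\noindent\emph{Step 3: the free field stays small.} This needs an argument, because conditioning on $Z>0$ changes the law of the signs. At depth $m+1$, an outcome is kept with probability at least
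\[
\zeta_m=\bigl(1-(\varepsilon_m/2)^r\bigr)^d.
\]
We have $\zeta_m\to1$. We also have $\zeta_m\ge K^{-3}$ for large $K$: in cases (a) and (b), $d2^{-r}\le(2+o(1))\ln K$, and in case (c), $\zeta_m=1$.

Write $[x]=\min(1,|x|)$. For independent fair signs, Jensen's inequality gives
\begin{equation}
\EE_s\Bigl[\sum_as_ax_a\Bigr]^2\le\sum_a[x_a]^2. \label{eq:trunc}
\end{equation}
If some $x_a$ is infinite, the bound holds trivially on the kept outcomes.

Let $\eta_m$ be the largest value of $\EE[h^0]^2$ at depth $m$. Since $[u]\le2\Pi$ and $|p(y)-\frac12|\le\frac12[y]$, we have
\[
\eta_{m+1}\le4\zeta_m^{-1}d\,4^{-r}(1+\eta_m)^r,\qquad \eta_0=0 .
\]
As $d\le K^22^K$, induction gives $\eta_m\le1/r$ for all $m$ when $K$ is large. Substituting this back gives $\limsup_n\EE(\beta^0-\frac12)^2\le e\,d\,4^{-r}<11\,d\,4^{-K}$.

\medskip\noindent\emph{Step 4: the two fields approach each other.} Let $m\ge m_1$. By (\ref{eq:child}) and Step 3, both $\EE p(y)^2$ and $\EE p(y^0)^2$ are at most the absolute constant $q_0=\frac12(1-c_1/(2\pi))<\frac12$.

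Replace the arguments $y_i$ of $u$ by $y_i^0$, one at a time. Let $\Pi_i$ be the product of the other $r-1$ factors of $\Pi$ at the $i$th replacement. By (\ref{eq:der}), the change in $u$ is at most $\Pi_i|y_i-y_i^0|$. It is also at most $-\ln(1-\Pi_i)$. Together these bounds imply
\[
[u-u^0]\le2\sum_i\Pi_i\,[y_i-y_i^0].
\]
Before discarding, $\Pi_i$ is independent of $(y_i,y_i^0)$. Let $\Delta_m$ be the largest value of $\EE[h-h^0]^2$ at depth $m$. Minkowski's inequality and (\ref{eq:trunc}) give, for large $K$,
\[
\Delta_{m+1}\le4K^3d\,r^2q_0^{\,r-1}\Delta_m\le\tfrac12\Delta_m .
\]
Hence $\EE(\beta-\beta^0)^2\le\Delta_n\le2^{m_1-n}$. With Step 3, this proves the theorem.
\end{proof}

\subsection{Fields that are strong enough}

Part (c) is optimal up to the value of the constant $c$.

\begin{theorem}
\label{th:strong}
For every $\epsilon>0$ there are $C$ and $K_1$ such that the following holds. If $K\ge K_1$ and $d\ge(1+\epsilon)2^{K-1}\ln K$, then some sequence of surface fields of absolute value at most $CK\max(1,C\kappa)^n$ has $\underline\Lambda\ge1-1/K$. In particular, bounded fields suffice when $d\ge C^2K^22^K$.
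\end{theorem}

\begin{proof}
Put $\lambda=d2^{-r}$. Choose $0<\delta<1/4$ so small that
\[
(1-2\delta)(1-\delta)-\delta\ln(1/\delta)\ge\frac{1+\epsilon/2}{1+\epsilon}.
\]
Take independent surface fields, uniform on $[-M,M]$, and include them in all probabilities. Call a depth \emph{$b$-smooth} if the law of its field dominates a symmetric density which is bounded by $b$ and has mass at least $1-\delta/r$. Depth $0$ is $1/(2M)$-smooth.

Suppose that depth $m$ is $b$-smooth, with $b\le\delta/(4r)$. Mark a child if its field is drawn from this density. Call a clause \emph{active} if all its children are marked and $\Pi>1/2$. For a clause with all children marked, it is enough that all $y_i>0$ and $\sum_ie^{-|y_i|}<1/2$. By symmetry and Markov's inequality, a clause is therefore active with probability at least
\[
2^{-r}(1-\delta-4rb)\ge2^{-r}(1-2\delta).
\]

For any interval $J$, (\ref{eq:der}) gives
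\[
\PP(\text{active},\ u\in J)\le2\sum_i\EE\Bigl[\frac{\partial u}{\partial y_i};\ \text{active},\ u\in J\Bigr]\le2r\,b|J|\,2^{1-r}.
\]
In the last step we integrate first over $y_i$, changing variables to $u$, and then use that the other $y_j$ are positive in an active clause. Given that a clause is active, $su$ thus has a density bounded by $4rb$.

The number $N$ of active clauses is binomial, with mean at least $(1-2\delta)\lambda$. Hence, for large $K$,
\[
\PP(N<\delta\lambda)\le\delta^{-\delta\lambda}\,\EE\,\delta^N\le K^{-1-\epsilon/2}\le\delta/r .
\]
By theorems of Rogozin and Ball (see \cite{rv}), a sum of $N$ independent variables with densities bounded by $b'$ has a density bounded by $b'\sqrt{2/N}$. Apply this to the active clauses, conditioning on the others. It shows that depth $m+1$ is $C_2\kappa b$-smooth, where $C_2=4/\sqrt\delta$.

Take $C=\max(2C_2,2/\delta)$ and $M=CK\max(1,C\kappa)^n$. By induction, each depth $m\le n$ is $b_m$-smooth, with
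\[
b_m=\frac{(C_2\kappa)^m}{2M}\le2^{-m}\frac\delta{4r}.
\]
So $|h|\le n$ with probability at most $\delta/r+2nb_n\le1/K+o(1)$. By averaging, some deterministic choice of surface fields does at least as well.
\end{proof}

\section{Summary and Discussion}
\label{sec:summary}

For large $K$, the model of \cite{ks} has three phases. Below $d_c$ the root forgets the surface, and $\beta$ is close to $1/2$. Between $d_c$ and $d_s$ there are frozen variables, and a positive fraction of the others are polarised as well. From $d_s$ onwards, freezing accounts for all the polarisation. The last two statements hold for every $K\ge3$. The middle phase has width $(\ln2-\frac12+o(1))2^K$.

For the fixed surface and large $K$, the conclusion of \cite{ks} below $d_c$ can thus be strengthened from absence of freezing to loss of memory. As a bound on polarisation, however, $d_c$ does not extend to other boundary conditions. For surface fields it has to be replaced by $d_*$, which is asymptotically half as large, and for large $K$ this is the exact threshold for loss of memory. It is also asymptotically half the reconstruction threshold of \cite{wyyz}, whereas for the Ising spin glass the two kinds of threshold agree. For large $K$ and $d\le c^2K^22^K/4$, finite fields must grow exponentially with the depth if they are to polarise the root.

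Several questions remain. For small $K$ and $d_*\le d<d_c$, we have not excluded polarisation by a fixed surface. Above $d_c$ we have determined the limiting mass of $\beta$ at $\{0,1\}$, but we have not shown that the rest of its law converges. For correlated boundary conditions, the threshold lies between $2^{K-1}$ and $d_*$, and we do not know its value. Finally, the agreement between $d_s/K$ and $\alpha_s$ in Table \ref{tab} is only a numerical observation. It suggests that the instability of the 1RSB solution may show up, on random graphs too, as polarisation of unfrozen variables within a cluster.

\end{document}
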